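# Incremental Surrogate Optimization from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the convergence theorem for MISO, the incremental majorization-minimization scheme of Mairal (2013). First, we obtain its stationarity guarantee, its sublinear rate and its linear rates by evaluating one elementary inequality at two points: the current iterate and a solution. The argument also closes a gap in the original proof of the sublinear rate, and slightly improves that bound. Second, we show that the same few lines give the rates of the block coordinate and basic schemes with strongly convex surrogates.

## 1. Introduction

Majorization-minimization replaces a difficult objective by a sequence of upper bounds that are easier to minimize (Lange et al., 2000). When the objective is a large sum, one may store one bound per term and refresh a single bound at a time, as in incremental EM (Neal & Hinton, 1998). Mairal (2013) developed this idea into a general scheme called MISO. Like SAG (Le Roux et al., 2012) and SDCA (Shalev-Shwartz & Zhang, 2013), it converges linearly on strongly convex problems.

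Our goal is a simpler proof of the main result of that paper, which we take to be the convergence rates of MISO (its Proposition 6.2), together with the non-convex counterpart (its Proposition 6.1). The original proof of the rates follows the random points at which the stored surrogates were built. We follow two values of the averaged surrogate instead: its minimum, and its value at a solution. This gives:

- the stationarity guarantee for non-convex problems;
- all three convex bounds for the last iterate, under the original assumptions and with equal or better constants;
- the corresponding bounds for the block coordinate and basic schemes.

One original assertion has to be corrected. The objective values of MISO need not decrease, even in expectation, although the original proof of the sublinear rate relies on such a decrease. We give a counterexample and prove the rate without it. As we recall it, the journal version (Mairal, 2015) keeps the same method of proof and states this rate for the average of the iterates.

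Later analyses concern particular surrogates. Latafat et al. (2019, 2021) treat Euclidean and Bregman proximal gradient surrogates by lifting the problem to a product space and studying an envelope function. Defazio et al. (2014) and Qian et al. (2019) obtain better complexities on smooth problems, using longer steps for which the models are no longer upper bounds. These results do not cover the general surrogates considered here.

Several of our ingredients are known. The decrease of the minimum of the averaged surrogate appears in Neal & Hinton (1998) and in Mairal's non-convex proof, and it is the main tool of Latafat et al. Evaluating a model at a solution is the principle behind estimate sequences (Nesterov, 2004). Our final summation is the one used for coordinate descent by Nesterov (2012) and Lu & Xiao (2013). Our contribution is to observe that the two values of the averaged surrogate suffice for the whole convex analysis.

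## 2. Incremental Scheme

Let $\Theta\subseteq\mathbb R^p$ be convex and let $f^1,\dots,f^T:\mathbb R^p\to\mathbb R$ be continuous. We consider
$$
\min_{\theta\in\Theta}\Big[f(\theta)\triangleq\frac1T\sum_{t=1}^Tf^t(\theta)\Big],
$$
where $f^\star\triangleq\inf_\Theta f$ is finite. We write $\delta\triangleq1/T$ and fix $L>0$. The following definition is that of Mairal (2013), restricted to the majorant case required by his theorem.

**Definition 2.1 (Majorant First-Order Surrogate).**
A function $g:\mathbb R^p\to\mathbb R$ belongs to $\mathcal S^+_L(f,\kappa)$ if the error $h\triangleq g-f$ satisfies:

- **Majorization:** $h\ge0$ on $\mathbb R^p$;
- **Smoothness:** $h$ has an $L$-Lipschitz gradient, $h(\kappa)=0$ and $\nabla h(\kappa)=0$.

It belongs to $\mathcal S^+_{L,\rho}(f,\kappa)$ if it is also $\rho$-strongly convex.

> **Algorithm 1: MISO**
>
> **Input:** $\theta_0\in\Theta$.
>
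> 1. For every $t$, choose $g_0^t\in\mathcal S_L^+(f^t,\theta_0)$.
> 2. For $n=1,2,\dots$:
>    - draw $\hat t_n$ uniformly in $\{1,\dots,T\}$, independently of the past;
>    - choose $g_n^{\hat t_n}\in\mathcal S_L^+(f^{\hat t_n},\theta_{n-1})$, and keep $g_n^t\triangleq g_{n-1}^t$ for $t\ne\hat t_n$;
>    - let $\theta_n$ minimize $\bar g_n\triangleq\frac1T\sum_tg_n^t$ over $\Theta$.

As usual, the minimizers are assumed to exist and all choices to be measurable. We use the notation
$$
h_n^t\triangleq g_n^t-f^t,\qquad \bar h_n\triangleq\bar g_n-f=\frac1T\sum_{t=1}^Th_n^t,\qquad m_n\triangleq\bar g_n(\theta_n).
$$
Majorization gives $m_n\ge f(\theta_n)\ge f^\star$. Our analysis rests on the fact that an iteration removes one old error and adds a new one that is at most quadratic.

**Lemma 2.1 (One Iteration – Key Lemma).**
For all $\theta$ in $\Theta$, we have $\bar g_1(\theta)\le f(\theta)+\frac L2\|\theta-\theta_0\|_2^2$ and, for all $n\ge1$,
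$$
\bar g_{n+1}(\theta)\le\bar g_n(\theta)-\delta\,h_n^{\hat t_{n+1}}(\theta)+\frac{\delta L}2\|\theta-\theta_n\|_2^2.\tag{1}
$$

Complete proofs are given in the supplementary material. They use no result from the cited papers.

### 2.1. Convergence Analysis

For non-convex problems, assume that the directional derivative $\nabla f(\theta,\theta'-\theta)$ exists for all $\theta,\theta'$ in $\Theta$. We measure stationarity by the steepest feasible rate of descent,
$$
s_n\triangleq\max\Big\{0,\ \sup_{\theta\in\Theta\setminus\{\theta_n\}}\frac{-\nabla f(\theta_n,\theta-\theta_n)}{\|\theta-\theta_n\|_2}\Big\}.
$$
The asymptotic stationary point condition of Mairal (2013) is exactly $s_n\to0$. Evaluating (1) at $\theta_n$ leads to our first result.

**Proposition 2.1 (Non-Convex Analysis).**
The sequence $(m_n)_{n\ge1}$ is non-increasing and convergent. With probability one, $f(\theta_n)$ converges to the same limit and $s_n\to0$. More precisely,
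$$
\mathbb E\Big[\sum_{n\ge1}s_n^2\Big]\le2LT\,(f(\theta_0)-f^\star).
$$

The proof of this proposition is a condensed form of Mairal's, with the constants retained. Quantitative guarantees of this kind also appear in Karimi et al. (2022) and Powell & Lyu (2024). The main simplification concerns the convex case, where we also evaluate (1) at a solution.

**Proposition 2.2 (Convex Analysis).**
Let $f$ be convex, let $\theta^\star$ minimize $f$ on $\Theta$, and set $R\triangleq\|\theta_0-\theta^\star\|_2$. Suppose that the surrogates in Algorithm 1 are $\rho$-strongly convex with $\rho\ge L$. Then, for all $n\ge1$,
$$
\mathbb E[f(\theta_n)-f^\star]\le\frac{LR^2}{2(1+\delta(n-1))}\le\frac{LR^2}{2\delta n}.\tag{2}
$$
If $f$ is $\mu$-strongly convex, set $\beta\triangleq(1-\delta)+\delta\frac L{\rho+\mu}$. Then, for all $n\ge1$,
$$
\mathbb E\big[\|\theta_n-\theta^\star\|_2^2\big]\le\beta^nR^2,\qquad
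\mathbb E[f(\theta_n)-f^\star]\le\beta^{n-1}\frac{LR^2}2.\tag{3}
$$

The outer inequality in (2) and the two inequalities in (3) form Proposition 6.2 of Mairal (2013). Before deriving the rates, the original proof takes four steps:

1. it attaches a base point to each stored surrogate and computes its conditional law;
2. it extends the basic surrogate lemma to $T$ different base points;
3. it derives a recursion for the mean squared distance from these points to $\theta^\star$;
4. it argues that $\mathbb E[f(\theta_n)]$ is non-increasing.

The base points serve only to bound the number $\bar h_n(\theta^\star)$. By (1), this number obeys a recursion of its own, so they can be dropped along with the first three steps. The fourth step becomes unnecessary once we bound $m_n$ in place of $f(\theta_n)$, because the decrease of $m_n$ is again inequality (1).

### 2.2. Example of a Non-Monotone Run

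The fourth step is in fact incorrect. It comes from an update formula for $\bar g_n$ in which the factor $1/T$ is omitted. The omission does not affect the original proofs of stationarity or of the linear rates. Latafat et al. (2019) point out a similar lack of descent for their block coordinate method. Here is an explicit instance for MISO.

Take $T=2$, $\Theta=\mathbb R^2$, $\theta=(x,y)$, and
$$
f^1(\theta)=2|x|+\tfrac12(x+y)^2,\qquad f^2(\theta)=2|x|+\tfrac12(x-y)^2.
$$
Then $f(\theta)=2|x|+\frac12(x^2+y^2)$. Near $\kappa=(a,b)$, we use the proximal gradient surrogates
$$
g^1=f^1+\tfrac12\big((x-a)-(y-b)\big)^2,\qquad g^2=f^2+\tfrac12\big((x-a)+(y-b)\big)^2,
$$
which satisfy Definition 2.1 with $L=\rho=2$. Starting from $\theta_0=(2,0)$, we get
$$
\bar g_1(\theta)=2|x|+x^2+y^2-2x+2,\qquad \bar g_2(\theta)=2|x|+x^2+y^2-x\mp y+1,
$$
with the upper sign if $\hat t_2=1$ and the lower sign otherwise. Hence $\theta_1=(0,0)$ and $\theta_2=(0,\pm\frac12)$. On every run,
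$$
f(\theta_1)=0<\tfrac18=f(\theta_2),\qquad\text{whereas}\qquad m_1=2>\tfrac34=m_2.
$$

Read literally, Proposition 6.1 of Mairal (2013) also asserts that $f(\theta_n)$ decreases, and the example refutes this clause. Proposition 2.1 replaces it by the decrease of $m_n$ and the almost sure convergence of $f(\theta_n)$, which is what the original proof establishes.

## 3. Block Coordinate Scheme

In this section, we reuse the argument for a second scheme of Mairal (2013). Assume that $\Theta=\Theta^1\times\dots\times\Theta^k$, and now let $\delta\triangleq1/k$. A function is *separable* if it is a sum of functions of the individual blocks.

> **Algorithm 2: Block Coordinate Scheme**
>
> **Input:** $\theta_0\in\Theta$. For $n=1,2,\dots$:
>
> - choose a separable surrogate $g_n\in\mathcal S^+_{L,\rho}(f,\theta_{n-1})$;
> - draw a block uniformly, independently of $g_n$ and of the past;
> - obtain $\theta_n$ from $\theta_{n-1}$ by minimizing $g_n$ over this block.

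**Proposition 3.1 (Convex Analysis).**
Let $f$ be convex and $\rho\ge L$. Define $\theta^\star$, $R$ and $\beta$ as in Proposition 2.2, and set
$$
C_0\triangleq(1-\delta)(f(\theta_0)-f^\star)+\frac{(1-\delta)\rho+\delta L}2R^2.
$$
Then $f(\theta_n)\to f^\star$ almost surely and, for all $n\ge1$,
$$
\mathbb E[f(\theta_n)-f^\star]\le\frac{C_0}{1+\delta(n-1)}.
$$
If $f$ is $\mu$-strongly convex, then for all $n\ge1$,
$$
\frac L2\,\mathbb E\big[\|\theta_n-\theta^\star\|_2^2\big]\le C_0\beta^n,\qquad\mathbb E[f(\theta_n)-f^\star]\le C_0\beta^{n-1}.
$$

This is Proposition 3.3 of Mairal (2013), with the last bound smaller by a factor $k$. For proximal gradient surrogates, comparable bounds and the potential used in our proof are due to Lu & Xiao (2013). When $k=1$, the proof needs majorization only at the minimizer of each surrogate. It therefore also gives Mairal's Proposition 2.3 on the basic scheme.

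## 4. Conclusion

We have derived the convergence theorem for MISO from one inequality describing the replacement of a surrogate. At the current iterate, it shows that the minimum of the averaged surrogate decreases. At a solution, it gives a scalar recursion from which the rates follow. The proof keeps no record of where the surrogates were built, and it controls the last iterate even though the objective may increase.

---

# Supplementary Material

**Outline.** Appendix A proves two textbook inequalities. Appendix B proves the statements of the paper.

## A. Useful Mathematical Results

**Lemma A.1 (Quadratic Upper Bound).**
If $h:\mathbb R^p\to\mathbb R$ has an $L$-Lipschitz gradient, then for all $\theta,\kappa$,
$$
h(\theta)\le h(\kappa)+\nabla h(\kappa)^\top(\theta-\kappa)+\frac L2\|\theta-\kappa\|_2^2.
$$

*Proof.* With $z=\theta-\kappa$, we have
$$
h(\theta)-h(\kappa)-\nabla h(\kappa)^\top z=\int_0^1\big(\nabla h(\kappa+\alpha z)-\nabla h(\kappa)\big)^\top z\,d\alpha\le\int_0^1L\alpha\|z\|_2^2\,d\alpha.\qquad\square
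$$

**Lemma A.2 (Quadratic Growth).**
If $g$ is $\rho$-strongly convex and $\nu$ minimizes $g$ on $\Theta$, then $g(\nu)+\frac\rho2\|\theta-\nu\|_2^2\le g(\theta)$ for all $\theta$ in $\Theta$.

*Proof.* For $\alpha$ in $(0,1)$, minimality and the definition of strong convexity give
$$
g(\nu)\le g(\alpha\theta+(1-\alpha)\nu)\le\alpha g(\theta)+(1-\alpha)g(\nu)-\frac\rho2\alpha(1-\alpha)\|\theta-\nu\|_2^2.
$$
Subtract $g(\nu)$, divide by $\alpha$, and let $\alpha\to0$. $\square$

## B. Proofs of Lemmas and Propositions

### B.1. Proof of Lemma 2.1

By Lemma A.1, the error at $\theta$ of a surrogate built near $\kappa$ is at most $\frac L2\|\theta-\kappa\|_2^2$. All the surrogates in $\bar g_1$ are built near $\theta_0$, which gives the first claim. For $t=\hat t_{n+1}$, we have $\bar g_{n+1}=\bar g_n-\delta h_n^t+\delta h_{n+1}^t$, and $g_{n+1}^t$ is built near $\theta_n$. This gives (1). $\square$

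### B.2. Proof of Proposition 2.1

**Convergence of the values:**
Inequality (1) at $\theta_n$ yields
$$
m_{n+1}\le\bar g_{n+1}(\theta_n)\le m_n-\delta h_n^{\hat t_{n+1}}(\theta_n).
$$
Thus $m_n$ is non-increasing, and it converges since $m_n\ge f^\star$. As $m_1\le\bar g_1(\theta_0)=f(\theta_0)$, the non-negative terms $h_n^{\hat t_{n+1}}(\theta_n)$ sum to at most $T(f(\theta_0)-f^\star)$. The index $\hat t_{n+1}$ is uniform and independent of the past, so taking expectations term by term gives
$$
\mathbb E\Big[\sum_{n\ge1}\bar h_n(\theta_n)\Big]\le T(f(\theta_0)-f^\star).\tag{4}
$$
In particular, $m_n-f(\theta_n)=\bar h_n(\theta_n)\to0$ almost surely.

**Stationarity:**
Since $\theta_n$ minimizes $f+\bar h_n$ on the convex set $\Theta$, we have for all $\theta$ in $\Theta$
$$
\nabla f(\theta_n,\theta-\theta_n)+\nabla\bar h_n(\theta_n)^\top(\theta-\theta_n)\ge0.
$$
Hence $s_n\le\|\nabla\bar h_n(\theta_n)\|_2$. The function $\bar h_n$ is non-negative with an $L$-Lipschitz gradient, so Lemma A.1 gives
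$$
0\le\bar h_n\Big(\theta_n-\frac1L\nabla\bar h_n(\theta_n)\Big)\le\bar h_n(\theta_n)-\frac1{2L}\|\nabla\bar h_n(\theta_n)\|_2^2.
$$
Therefore $s_n^2\le2L\bar h_n(\theta_n)$, and (4) concludes the proof. $\square$

### B.3. Proof of Proposition 2.2

**Two values of the averaged surrogate:**
Define the non-negative quantities
$$
u_n\triangleq\mathbb E[\bar g_n(\theta^\star)-f^\star],\qquad r_n\triangleq\mathbb E[\bar g_n(\theta_n)-f^\star],\qquad\xi_n\triangleq\tfrac12\mathbb E\big[\|\theta_n-\theta^\star\|_2^2\big].
$$
We have $\mathbb E[f(\theta_n)-f^\star]\le r_n$ by majorization, and $u_1\le LR^2/2$ by Lemma 2.1.

Inequality (1) at $\theta_n$ gives $\bar g_{n+1}(\theta_{n+1})\le\bar g_{n+1}(\theta_n)\le\bar g_n(\theta_n)$, so
$$
r_{n+1}\le r_n.\tag{a}
$$
Since $\hat t_{n+1}$ is uniform and independent of the past, $\mathbb E[h_n^{\hat t_{n+1}}(\theta^\star)]=\mathbb E[\bar h_n(\theta^\star)]=u_n$. Inequality (1) at $\theta^\star$ thus gives
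$$
u_{n+1}\le(1-\delta)u_n+\delta L\xi_n.\tag{b}
$$
Finally, Lemma A.2 applied to the $\rho$-strongly convex function $\bar g_n$ gives
$$
r_n+\rho\,\xi_n\le u_n.\tag{c}
$$
All these quantities are finite, by (b), (c) and the bound on $u_1$.

**Convex case:**
Since $L\le\rho$, relation (c) gives $L\xi_n\le u_n-r_n$, and (b) becomes $u_{n+1}\le u_n-\delta r_n$. Using (a),
$$
r_n\le u_n\le u_1-\delta(r_1+\dots+r_{n-1})\le u_1-\delta(n-1)r_n.
$$
Thus $r_n\le u_1/(1+\delta(n-1))$, which proves (2).

**$\mu$-strongly convex case:**
Lemma A.2 applied to $f$ gives $\mu\xi_n\le\mathbb E[f(\theta_n)-f^\star]\le r_n$. Relation (c) then gives $\xi_n\le u_n/(\rho+\mu)$, and (b) becomes $u_{n+1}\le\beta u_n$. Since $L/(\rho+\mu)\le1$, we also have $L/(\rho+\mu)\le\beta$. Thus
$$
r_n\le u_n\le\beta^{n-1}u_1\qquad\text{and}\qquad L\xi_n\le\beta u_n\le\beta^nu_1,
$$
which proves (3). $\square$

### B.4. Proof of Proposition 3.1

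For $n\ge0$, keep the definition of $\xi_n$, and set $r_n\triangleq\mathbb E[f(\theta_n)-f^\star]$ and $u_n\triangleq r_n+\rho\xi_n$. Relation (c) holds by definition. Relation (a) holds because
$$
f(\theta_{n+1})\le g_{n+1}(\theta_{n+1})\le g_{n+1}(\theta_n)=f(\theta_n).
$$

To prove (b), let $\nu$ minimize $g_{n+1}$ on $\Theta$, and consider the separable function
$$
\varphi(\theta)\triangleq g_{n+1}(\theta)-f^\star+\frac\rho2\|\theta-\theta^\star\|_2^2.
$$
By Lemmas A.2 and A.1,
$$
\varphi(\nu)\le g_{n+1}(\theta^\star)-f^\star\le\frac L2\|\theta_n-\theta^\star\|_2^2.
$$
Given $g_{n+1}$ and the past, each block of $\theta_{n+1}$ is copied from $\nu$ with probability $\delta$, and from $\theta_n$ otherwise. Majorization and separability therefore give
$$
u_{n+1}\le\mathbb E[\varphi(\theta_{n+1})]=(1-\delta)\,\mathbb E[\varphi(\theta_n)]+\delta\,\mathbb E[\varphi(\nu)]\le(1-\delta)u_n+\delta L\xi_n.
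$$
This is (b), and for $n=0$ it reads $u_1\le C_0$. The last two steps of Section B.3 now apply unchanged and give the three rates. Finally, $f(\theta_n)-f^\star$ is non-negative and non-increasing, and its expectation tends to zero. It therefore tends to zero almost surely. $\square$
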